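\documentclass[acmsmall,manuscript,screen,nonacm]{acmart}
\usepackage{enumitem}
\usepackage{tabularx}

\newcommand{\LQA}{\mathcal{L}_{\mathsf{QA}}}
\newcommand{\LTS}{\mathcal{L}_{\mathsf{TS}}}
\newcommand{\LSI}{\mathcal{L}_{\mathsf{SI}}}
\newcommand{\SSI}{\mathcal{S}_{\mathsf{SI}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sInt}{\mathsf{Int}}
\newcommand{\sRat}{\mathsf{Rat}}
\newcommand{\sUr}{\mathsf{Ur}}
\newcommand{\op}[1]{\mathit{#1}}
\newcommand{\defs}{\triangleq}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\TNEXP}{2\textsc{NExpTime}}
\newtheorem{remark}{Remark}

\begin{document}

\title{Arrays as Typed Sets with Cardinality and Restricted Quantifiers: Decidability and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cristi\'a and Rossi encode arrays as finite sets of pairs in a language with cardinality, integer intervals, linear arithmetic and nested restricted universal quantifiers. Their main theorem says that this language is decidable. We show that it is not, because its predicates for sorted and injective arrays define multiplication. We then replace the theorem with a classification. We consider flat, typed sets of tuples whose columns hold integers, rationals, or elements of a structure $\M$ with decidable quantifier-free satisfiability. As in the original language, quantified numeric variables may be compared but not added. We also admit congruences, a domain operator and arbitrary $\M$-terms under quantifiers. Satisfiability is decidable exactly when no admitted type has two integer columns. If quantifier-free satisfiability in $\M$ is in NP, the resulting language is \TNEXP-complete, and it is \NEXP-complete when all indexed sets are functions. In particular, the flat, typed formulas of the original language become decidable once array values are rational. We also obtain two decidable classes of formulas over integer arrays.
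\end{abstract}

\maketitle

\section{INTRODUCTION}\label{intro}

An array of length $n$ can be identified with its graph, a set of $n$ index--value pairs. Cristi\'a and Rossi \cite{CR} describe such sets by the formula
\[
\op{arr}(A,n) \defs \op{pfun}(A) \land \op{size}(A,n) \land (\forall (x,y) \in A: 1 \leq x \leq n).
\]
Here $\op{pfun}(A)$ says that $A$ is a function, $\op{size}(A,n)$ says that $|A|=n$, and the last conjunct is a \emph{restricted universal quantifier} (RUQ). Two nested RUQ express that $A$ is non-decreasing, written $\op{sorted}(A)$, or an injective function, written $\op{ipfun}(A)$.

Suppose that a program finds the rank of a key $v$ by locating it in a sorted array without repetitions. The position $i$ it returns is the rank because the following formula is unsatisfiable.
\begin{equation}\label{eq:rank}
\begin{split}
& \op{arr}(A,n) \land \op{ipfun}(A) \land \op{sorted}(A) \land (i,v) \in A \\
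& \quad{}\land B = \{(x,y) \in A \mid y \leq v\} \land \op{size}(B,k) \land k \neq i
\end{split}
\end{equation}
This formula combines counting with injectivity, and neither is available in the array property fragment of Bradley, Manna and Sipma \cite{BMS}. It can be written in the language $\LQA$ of \cite{CR}, and the main result of that paper is that a certain solver decides every $\LQA$ formula.

Now consider a formula built from the same predicates.
\begin{equation}\label{eq:shift}
\op{shift}(A,n,s) \defs \op{arr}(A,n) \land \op{ipfun}(A) \land \op{sorted}(A) \land (1,1+s) \in A \land (n,n+s) \in A
\end{equation}
If values are integers, there is just enough room for $n$ of them, so $A(i)=i+s$ for every index $i$. Hence $\LQA$ can add a parameter to a quantified variable, although its grammar forbids doing so. We will see that this makes $\LQA$ undecidable.

The main theorem of \cite{CR} therefore cannot be strengthened as stated, and has to be replaced. Formula \eqref{eq:shift} indicates how. It determines $A$ only because \emph{both} columns of $A$ are discrete. We prove that this is the only obstacle to decidability for flat, typed sets, even after adding tuples of any length, an arbitrary decidable element theory and a domain operator.

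\paragraph{Contributions of the paper}
We define a language $\LTS$ of flat, typed sets of tuples. Columns range over $\ZZ$, over $\QQ$, or over a structure $\M$ in which satisfiability of conjunctions of literals is decidable. Quantified numeric variables occur only in comparisons and congruences.
\begin{enumerate}
\item $\LQA$ is undecidable, even for conjunctions whose nested RUQ all come from $\op{arr}$, $\op{ipfun}$ and $\op{sorted}$ (Theorem \ref{t:undec}).
\item The fragment $\LSI$ of $\LTS$, in which each set has at most one integer column, is decidable. Admitting any other type makes satisfiability undecidable (Theorem \ref{t:main}). In $\LSI$, RUQ nest to any depth, rational values may be compared with indexes and cardinalities, and domain and general overriding are available. Both of these operators are left out of \cite{CR} for the sake of decidability.
\item If the problem for $\M$ is in NP, then $\LSI$ is \TNEXP-complete. It is \NEXP-complete when all indexed sets are functions, as arrays and hash tables are (Theorem \ref{t:main}). The upper bounds rest on a zero-sum lemma for weighted forests (Lemma \ref{l:prune}).
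\item For integer arrays, satisfiability is decidable if values and indexes share no arithmetic, as in \eqref{eq:rank}, or if quantified values are only tested for equality (Corollary \ref{c:int}).
\end{enumerate}

\paragraph{Structure of the paper}
Section \ref{language} defines the languages. Section \ref{expr} examines what they express and proves undecidability. Section \ref{solver} gives a solver for $\LSI$, and Section \ref{proofs} proves it correct and establishes the complexity bounds. Section \ref{applications} applies the solver to integer arrays. Earlier work is discussed in Section \ref{relwork}, and Section \ref{concl} concludes.

\section{$\LTS$, A QUANTIFIED LANGUAGE FOR TYPED SETS OF TUPLES}\label{language}

Fix a first-order structure $\M$ with equality and a computable signature. The \emph{constraint problem} of $\M$ asks whether a given conjunction of literals is satisfiable in $\M$.

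\subsection{Syntax}

\begin{definition}[Sorts and types]
The \emph{sorts} are $\sInt$, $\sRat$ and $\sUr$, of which the first two are \emph{numeric}. A \emph{type} is a non-empty tuple of sorts. It is \emph{single-index} if $\sInt$ occurs in it at most once. Each element variable has a sort and each set variable has a type.
\end{definition}

\begin{definition}[Terms]
A \emph{linear term} is an integer constant plus an integer linear combination of numeric variables. It has sort $\sRat$, and also sort $\sInt$ if all its variables have that sort. The terms of sort $\sUr$ are the terms of $\M$ over $\sUr$ variables.

The \emph{set terms} of type $\tau$ are $\emptyset$, the variables of type $\tau$, and $\{\bar t \sqcup X\}$, where the tuple of terms $\bar t$ and the set term $X$ have type $\tau$. If $k$ and $m$ have sort $\sInt$, then $[k,m]$ is a set term of type $(\sInt)$.
\end{definition}

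\begin{definition}[Formulas]\label{d:formulas}
The \emph{atoms} are $s=t$ and $s<t$ for linear terms $s,t$; the congruences $s \equiv r \pmod q$ for $s$ of sort $\sInt$ and integer constants $r$ and $q \geq 1$; and the atomic formulas of $\M$. A \emph{matrix} is a Boolean combination of atoms. The \emph{constraints} are:
\begin{enumerate}[label=(\alph*)]
\item $X=Y$, $\bar t \in X$, $\op{un}(X,Y,Z)$ and $X \parallel Y$, with all arguments of one type;
\item $\op{size}(X,k)$, with $k$ of sort $\sInt$;
\item $\op{dom}(X,E)$, where the type of $X$ contains $\sInt$ and $E$ has type $(\sInt)$;
\item the RUQ $(\forall \bar x_1 \in X_1, \dots, \bar x_d \in X_d : \phi)$, where $d \geq 0$ and $\phi$ is a matrix.
\end{enumerate}
In (d) the quantified variables are distinct, have the sorts given by the types of the $X_j$, and do not occur in the $X_j$. \emph{A linear term that contains a quantified variable must be that variable alone.}

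The formulas of $\LTS$ are the Boolean combinations of constraints. $\LSI$ consists of the formulas that use only single-index types.
\end{definition}

The emphasized condition is inherited from $\LQA$. No such condition applies to $\sUr$ terms. Constants are written in binary, and $|\Phi| \geq 2$ is the length of $\Phi$.

\subsection{Semantics}

The sorts denote $\ZZ$, $\QQ \supseteq \ZZ$ and the universe of $\M$. A set variable denotes a \emph{finite} set of tuples of its type. The term $\{\bar t \sqcup X\}$ denotes $\{\bar t\} \cup X$, and $[k,m]$ denotes $\{i \in \ZZ \mid k \leq i \leq m\}$. The constraints $\op{un}(X,Y,Z)$, $X \parallel Y$ and $\op{size}(X,k)$ mean $Z = X \cup Y$, $X \cap Y = \emptyset$ and $|X| = k$.

A set is \emph{indexed} if its type contains $\sInt$. The \emph{index} of one of its tuples is the first component of sort $\sInt$. The constraint $\op{dom}(X,E)$ means that $E$ is the set of indexes of the tuples of $X$.

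A \emph{solution} of a formula is a valuation of its free variables that makes it true. The \emph{width} of a solution is the largest number of tuples that share an index within the value of one set variable. A solution of width at most $1$ is \emph{functional}. \emph{Functional satisfiability} asks whether such a solution exists.

\begin{remark}[Relation to $\LQA$]
Call an $\LQA$ formula \emph{flat and typed} if each of its sets holds only integers, only ur-elements, or only pairs with fixed component sorts. These are $\LTS$ formulas with types of length at most two, without $\sRat$, $\op{dom}$ or congruences, and with a term algebra as $\M$. $\LQA$ also has sets of sets and sets with members of different shapes. We do not treat those.
\end{remark}

\section{EXPRESSING ARRAYS AND MULTIPLICATION}\label{expr}

Table \ref{t:op} lists some derived constraints. Those in the upper part are equivalent to constraints of \cite{CR}. Those in the lower part are comprehension, restriction to an arbitrary set of indexes, and overriding. They define total operations, so they can also be used under negation after naming their results. All the constraints belong to $\LSI$ when pairs have type $(\sInt,\sRat)$ or $(\sInt,\sUr)$.

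\begin{table}
\caption{Derived constraints. Free variables occurring only on the right are fresh.}\label{t:op}
\begin{tabularx}{\columnwidth}{lX}
\toprule
\textsc{Constraint} & \textsc{Definition} \\\midrule
$\op{pfun}(R)$ & $\forall (x,y),(x',y') \in R: x=x' \Rightarrow y=y'$ \\
$\op{ipfun}(R)$ & $\forall (x,y),(x',y') \in R: x=x' \Leftrightarrow y=y'$ \\
$\op{sorted}(R)$ & $\forall (x,y),(x',y') \in R: x \leq x' \Rightarrow y \leq y'$ \\
$\op{arr}(A,n)$ & $\op{pfun}(A) \land \op{size}(A,n) \land (\forall (x,y) \in A: 1 \leq x \leq n)$ \\\midrule
$S = \{\bar x \in R \mid \phi\}$ & $\op{un}(S,N,R) \land (\forall \bar x \in S: \phi) \land (\forall \bar x \in N: \lnot\phi)$ \\
$\op{split}(E,R,S,N)$ & $\op{un}(S,N,R) \land \op{dom}(S,F) \land \op{un}(F,E,E) \land \op{dom}(N,G) \land G \parallel E$ \\
$T = R \oplus S$ & $\op{dom}(S,E) \land \op{split}(E,R,R',N) \land \op{un}(N,S,T)$ \\
\bottomrule
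\end{tabularx}
\end{table}

Now let all sets have type $(\sInt,\sInt)$. With $\op{shift}$ as in \eqref{eq:shift}, define
\begin{align*}
\op{mul}(k,s,n) \defs{}
& \op{shift}(I,n,0) \land \op{shift}(T,n,s) \land \op{un}(I_1,I_2,I) \land \op{un}(T_1,T_2,T) \\
& {}\land \op{un}(I_1,T_2,U) \land \op{ipfun}(U) \land \op{un}(I_2,T_1,V) \land \op{ipfun}(V) \\
& {}\land (\forall (x,y) \in I_1: s \leq x) \land (s,s) \in I_1 \land (n,n) \in I_1 \land \op{size}(I_1,k).
\end{align*}
This is an $\LQA$ formula. We read its predicates with the meaning given to them in \cite{CR}, so that a sorted array is a set of pairs of integers.

\begin{lemma}\label{l:mul}
Integers $k,s,n$ extend to a solution of $\op{mul}(k,s,n)$ if and only if $k,s \geq 1$ and $n = ks$.
\end{lemma}

\begin{proof}
Take a solution. The values of $T$ are $n$ strictly increasing integers running from $1+s$ to $n+s$. Hence $T(i)=i+s$, and likewise $I(i)=i$. From $(s,s) \in I_1$ we get $1 \leq s \leq n$.

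Let $E_a$ and $F_a$ be the domains of $I_a$ and $T_a$, so that $E_1 \cup E_2 = F_1 \cup F_2 = [1,n]$. Since $s \neq 0$ and $U,V$ are functions, $E_1 \cap F_2 = E_2 \cap F_1 = \emptyset$. It follows that $E_1=F_1$ and $E_2=F_2$, and that these two sets partition $[1,n]$.

Let $1 \leq i \leq n-s$. If $i \in E_2$ and $i+s \in E_1$, then $U$ contains both $(i,i+s)$ and $(i+s,i+s)$, contradicting injectivity. In the same way $V$ rules out $i \in E_1$ with $i+s \in E_2$. Thus $i \in E_1$ if and only if $i+s \in E_1$. As $E_1 \cap [1,s] = \{s\}$, the set $E_1$ consists of the multiples of $s$ in $[1,n]$. It contains $n$ and has $k$ elements, so $k \geq 1$ and $n=ks$.

Conversely, let $n=ks$ with $k,s \geq 1$. Let $I_1,T_1$ be the restrictions of the two shifts to the multiples of $s$, and $I_2,T_2$ their restrictions to the other indexes. Both shifts preserve residues modulo $s$, so $U$ and $V$ are injective functions. The remaining conjuncts hold by construction.
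\end{proof}

\begin{theorem}[Undecidability]\label{t:undec}
For every recursively enumerable set $S$ of positive integers there is an $\LQA$ conjunction $\Phi_S$, with a free integer variable $x$, such that $\Phi_S \land x=a$ is satisfiable if and only if $a \in S$. All its nested RUQ come from $\op{arr}$, $\op{ipfun}$ and $\op{sorted}$. In particular, satisfiability in $\LQA$ is undecidable.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there are polynomials $p,p'$ with natural coefficients such that a positive integer $a$ belongs to $S$ if and only if $p(a,\bar y) = p'(a,\bar y)$ has a solution in positive integers. Require $x$ and $\bar y$ to be positive. Compute each non-linear monomial by successive copies of $\op{mul}$ with fresh variables. The equation then becomes linear.
\end{proof}

\begin{remark}[The gap in the earlier proof]
The solver of \cite{CR} tests only cardinality vectors of minimum sum. Lemma 5.5 of that paper assumes that enlarging a set leaves the matrices of the RUQ unchanged. But a matrix may depend on a cardinality. For instance,
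\[
\op{size}(E,m) \land 0<m \land (\forall x \in E: m \neq 1)
\]
has a solution with $m=2$, whereas the solver tests only $m=1$. By Theorem \ref{t:undec}, no computable finite choice of test vectors closes the gap.
\end{remark}

Two small additions would bring multiplication into $\LSI$ as well.

\begin{corollary}\label{c:ext}
Satisfiability for sets of type $(\sInt,\sRat)$ becomes undecidable if we admit either the constraint $\op{ran}(R) \subseteq \op{ran}(S)$, or the atom $y=x+1$ between quantified variables.
\end{corollary}

\begin{proof}
Read $\op{mul}$ with rational values. We still have $1 \leq s \leq n$, so the values of $I$ and $T$ lie between $1$ and $2n$. It suffices to force them to be integers. Let $J$ be an array of length $2n$. In the first case, require $y=x$ for all $(x,y) \in J$, and include the ranges of $I$ and $T$ in the range of $J$. In the second case, require $y=x+1$ for all $(x,y) \in J$, and forbid any value of $I$ or $T$ to lie strictly between such $x$ and $y$.
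\end{proof}

\section{$\SSI$, A SOLVER FOR $\LSI$}\label{solver}

The solver $\SSI$ is nondeterministic. It puts its input in a normal form, guesses the cardinality of each set, and then eliminates the sets.

\subsection{Normal form}

\begin{definition}[Normal formula]
A formula is \emph{normal} if it is a conjunction of $\op{un}$, $\op{dom}$ and $\op{size}$ constraints and RUQ, all its set terms are variables, and each set variable $X$ has exactly one constraint $\op{size}(X,k_X)$, where $k_X$ is a variable. Matrices count as RUQ with $d=0$.
\end{definition}

\begin{lemma}\label{l:normal}
From $\Phi \in \LSI$ one can guess in polynomial time a normal $\Psi \in \LSI$ with the following properties. Every solution of $\Psi$ is a solution of $\Phi$. Every solution of $\Phi$ extends to a solution of some guess $\Psi$. If the former is functional, the latter has width at most $2|\Phi|$.
\end{lemma}

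\begin{proof}
Name the set terms by fresh variables, conjoining definitions of the forms $X=\emptyset$, $X=\{\bar t\}$, $X=[k,m]$ and $\op{un}(X,Y,Z)$. Give every set variable, including those introduced below, a constraint $\op{size}(X,k_X)$ with $k_X$ fresh. Replace every other $\op{size}(X,t)$ by $k_X=t$. Write $X \parallel Y$ and the definitions $X = \emptyset$ as RUQ. Guess truth values for the constraints that make the formula true, and conjoin the corresponding literals.

Next remove negations. Replace $\lnot\op{un}(X,Y,Z)$ by $\op{un}(X,Y,Z') \land Z \neq Z'$, and treat $\lnot\op{dom}$ in the same way. Replace a disequation between sets by saying that a fresh tuple lies in one side, which we guess, and not in the other. Replace a negated RUQ by memberships of fresh tuples, together with the negated matrix. Write $\bar t \notin X$ as an RUQ.

Finally, apply the following rules.
\begin{align*}
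X = Y &\longrightarrow \op{un}(X,X,Y) \\
\bar t \in X &\longrightarrow Y=\{\bar t\} \land \op{un}(X,Y,X) \qquad (Y \text{ fresh}) \\
X = \{\bar t\} &\longrightarrow k_X = 1 \land (\forall \bar x \in X: \bar x = \bar t) \\
X = [k,m] &\longrightarrow (m<k \lor k_X = m-k+1) \land (\forall x \in X: k \leq x \leq m)
\end{align*}
Up to the guesses and the fresh variables, each step preserves the solutions. Each new set variable denotes a singleton, a set of integers, a set term of $\Phi$, or a union of two such terms. This gives the bound on the width.
\end{proof}

\subsection{Eliminating sets}

Let $c$ be a sufficiently large absolute constant, determined by Theorem \ref{t:small} below. On input $\Phi$, the solver sets $N = 2^{2^{|\Phi|^c}}$ and proceeds as follows.
\begin{enumerate}
\item Guess a normal formula $\Psi$ by Lemma \ref{l:normal}.
\item For each set variable $X$, guess $n_X \leq N$ and create a list of $n_X$ tuples of fresh variables.
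\item\label{s:expand} Rewrite each conjunct of $\Psi$ as a matrix:
\begin{itemize}
\item $\op{size}(X,k_X)$ says that $k_X=n_X$ and that the tuples listed for $X$ are distinct;
\item $\op{un}(X,Y,Z)$ says that each tuple listed for $X$ or $Y$ equals one listed for $Z$, and conversely;
\item $\op{dom}(X,E)$ says that each index listed for $X$ equals an integer listed for $E$, and conversely;
\item an RUQ becomes the conjunction of its instances on the listed tuples.
\end{itemize}
\item Guess truth values for the atoms that make the result true. Accept if the numeric literals are jointly satisfiable and the $\M$-literals are jointly satisfiable.
\end{enumerate}
In \emph{functional mode} the solver uses $N = 2^{|\Phi|^c}$. It also conjoins to $\Phi$, for each indexed set variable, an RUQ saying that tuples with equal indexes are equal.

\section{$\SSI$ IS A DECISION PROCEDURE}\label{proofs}

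The main task is to justify the bound $N$. We take any solution, delete some indexes and some tuples, and close up the holes among the indexes. RUQ are preserved by this operation. The difficulty is to preserve the linear relations among cardinalities and interval lengths, since deleting one index forces us to delete all its tuples, and there may be arbitrarily many. We first isolate this combinatorial problem.

\subsection{Pruning weighted forests}

Fix a dimension $m \geq 1$. Write $\|\cdot\|$ for the maximum norm and put $\beta(U) = ((m+1)U)^m$. A vector $\lambda \in \mathbb{R}^m$ is \emph{positive on} $V \subseteq \ZZ^m$ if $\lambda \cdot v \geq 1$ for all $v \in V$. The first lemma is a standard quantitative form of Gordan's alternative \cite{Sch}.

\begin{lemma}\label{l:gordan}
Let $V \subseteq \ZZ^m$ consist of vectors of norm at most $U$, where $U \geq 1$.
\begin{enumerate}[label=(\alph*)]
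\item If some $\lambda$ is positive on $V$, then some such $\lambda$ has $\|\lambda\|_1 \leq \beta(U)$.
\item Otherwise, some non-empty multiset of at most $\beta(U)$ vectors from $V$ has sum zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A minimal face of the polyhedron of positive vectors is defined by linearly independent equations $\lambda \cdot v = 1$. By Cramer's rule it contains a point whose coordinates have absolute value at most $m!\,U^m$.

(b) By Gordan's theorem, $0$ lies in the convex hull of $V$. A minimal subset with this property has $e+1 \leq m+1$ vectors and rank $e$. Its linear dependence is unique up to scaling and has positive coefficients. These can be taken to be absolute values of $e \times e$ minors, hence integers at most $m!\,U^m$.

In both cases we conclude with $(m+1)!\,U^m \leq \beta(U)$.
\end{proof}

The bound in (a) grows with the norms of the vectors. The next lemma removes this dependence when the long vectors are built from short ones.

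\begin{lemma}\label{l:helly}
Let $W \geq 1$ be an integer and $K=(m+1)W$. Let $L \subseteq \ZZ^m$ consist of vectors of norm at most $W$. Let $C \subseteq \ZZ^m$ be a finite set of vectors, each of the form $u+a_1+\dots+a_n$ with $n \geq 0$, $\|u\| \leq W$ and $a_1,\dots,a_n \in L$. If some $\lambda$ is positive on $L \cup C$, then some such $\lambda$ has $\|\lambda\|_1 \leq K^{(3m)^{m+2}}$.
\end{lemma}

\begin{proof}
Put $\Lambda_0 = \beta(W) = K^m$ and $\Lambda_{j+1} = \beta(2W^2\Lambda_j)$. This sequence increases, and $\Lambda_{j+1} \leq (K^2\Lambda_j)^m \leq \Lambda_j^{3m}$. So it suffices to find $\lambda$ with $\|\lambda\|_1 \leq \Lambda_{m+1}$.

For each $v \in C$, the vectors $\lambda$ that are positive on $L \cup \{v\}$ and satisfy this bound form a convex set. By Helly's theorem, finitely many convex subsets of $\mathbb{R}^m$ have a common point whenever any $m+1$ or fewer of them do. We may therefore assume $|C| \leq m+1$.

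Start with $C_0 = \emptyset$. By Lemma \ref{l:gordan}(a), choose $\lambda_0$ positive on $L$ with $\|\lambda_0\|_1 \leq \Lambda_0$. Suppose that $\lambda_j$ is positive on $L \cup C_j$ and $\|\lambda_j\|_1 \leq \Lambda_j$. If it is positive on $C$, we are done. Otherwise some $v = u+a_1+\dots+a_n \in C$ satisfies
\[
1 > \lambda_j \cdot v \geq n - W\Lambda_j.
\]
Then $n \leq W\Lambda_j$, so $\|v\| \leq 2W^2\Lambda_j$. Put $C_{j+1} = C_j \cup \{v\}$. All vectors in $L \cup C_{j+1}$ obey this last bound. Lemma \ref{l:gordan}(a) thus gives $\lambda_{j+1}$ positive on $L \cup C_{j+1}$ with $\|\lambda_{j+1}\|_1 \leq \Lambda_{j+1}$. Each round adds a new member of $C$, so there are at most $m+1$ rounds.
\end{proof}

\begin{definition}[Weighted forest]
A \emph{weighted forest} is a finite set of nodes with weights in $\ZZ^m$, in which each node is either a \emph{root} or a \emph{leaf} attached to one root. A \emph{tree} is a root together with its leaves, possibly none. The weight of a set of nodes is the sum of their weights. A set is \emph{closed} if, with each root, it contains all the leaves of that root.
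\end{definition}

\begin{lemma}[Pruning]\label{l:prune}
Let $W \geq 1$ be an integer and $K=(m+1)W$. Suppose that each node of a weighted forest, and also the whole forest, has weight of norm at most $W$. Then one can delete a closed set of weight zero so that at most $K^{2^{O(m^2)}}$ nodes remain. If there are no leaves, the bound is $K^{O(m^2)}$.
\end{lemma}

\begin{proof}
Delete a maximal closed set of weight zero. What remains is a forest with the same total weight and with no non-empty closed set of weight zero. We bound its number $z$ of nodes. Put
\[
\Lambda = K^{(3m)^{m+2}}, \qquad T = 2W\Lambda \geq 4, \qquad B = \beta(TW).
\]

Let $L$ be the set of vectors that occur as the weight of at least $BT$ leaves. A leaf is \emph{rare} if its weight is not in $L$. A tree is \emph{clean} if it has no rare leaf, and \emph{short} if it has fewer than $T$ leaves. Let $C$ be the set of vectors that occur as the weight of at least $B$ clean short trees. All vectors in $L \cup C$ have norm at most $TW$.

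Suppose that no vector is positive on $L \cup C$. Lemma \ref{l:gordan}(b) gives a non-empty multiset of at most $B$ of these vectors with sum zero. Realize its members from $C$ by distinct clean short trees. These trees contain at most $B(T-1)$ leaves, so at least $B$ leaves of each weight in $L$ lie outside them. Realize the other members by distinct such leaves. We obtain a non-empty closed set of weight zero, which is impossible.

Hence Lemma \ref{l:helly} gives $\lambda$ positive on $L \cup C$ with $\|\lambda\|_1 \leq \Lambda$. The \emph{score} of a set of nodes is the inner product of its weight with $\lambda$. Call a tree \emph{exceptional} if it is not clean, or if it is clean and short with weight outside $C$.

A tree that is not exceptional has score at least $1/T$ per node. Indeed, if it is short, it has score at least $1$ and at most $T$ nodes. If it has $n \geq T$ leaves, its score is at least $n - W\Lambda \geq n/2 \geq (n+1)/T$.

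Call a node \emph{bad} if it is a rare leaf or the root of an exceptional tree. There are at most $BT(2W+1)^m$ rare leaves, at most as many trees that are not clean, and at most $B(2TW+1)^m$ other exceptional trees. So there are at most $b = 3BT(3TW)^m$ bad nodes. Each has score at least $-W\Lambda$. Every other node of an exceptional tree is a leaf of score at least $1$. The whole forest has score at most $W\Lambda$, and therefore
\[
W\Lambda \geq \frac{z-b}{T} - bW\Lambda.
\]
Thus $z \leq b + (b+1)TW\Lambda \leq \Lambda^{O(m)}$, which is the first bound.

If there are no leaves, then $L$ is empty and the vectors in $C$ have norm at most $W$. The same proof then works with $\Lambda = K^m$, using Lemma \ref{l:gordan}(a) in place of Lemma \ref{l:helly}.
\end{proof}

\subsection{Soundness and completeness}

Below, $\poly$ stands for polynomials that depend neither on the formula nor on $\M$. The arithmetic part of a solution is handled by a standard decomposition.

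\begin{lemma}\label{l:periods}
Let $w \in \QQ^n$ satisfy a system $\Sigma$ of linear equations and strict inequalities with integer coefficients, of bit length $s \geq n$. Let $q \geq 1$ be an integer. There are finitely many vectors $p_i \in q\ZZ^n$ and numbers $\mu_i \in \mathbb{N}$ such that:
\begin{enumerate}[label=(\alph*)]
\item the $p_i$ and $w_0 = w - \sum_i \mu_i p_i$ have norm at most $q\,2^{\poly(s)}$;
\item $w - \sum_i \nu_i p_i$ satisfies $\Sigma$ whenever $0 \leq \nu_i \leq \mu_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the polyhedron obtained by making the inequalities non-strict. It is the sum of a polytope and a cone, both generated by rational vectors of bit length $\poly(s)$ \cite[Theorem 10.2]{Sch}. Scale the generators of the cone into $q\ZZ^n$. By Carath\'eodory's theorem, $w = v + \sum_i \alpha_i p_i$ with $v$ in the polytope, at most $n$ generators $p_i$, and all $\alpha_i>0$. Taking $\mu_i = \lceil \alpha_i \rceil - 1$ gives (a).

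The point in (b) is $v + \sum_i (\alpha_i-\nu_i)p_i$. Its coefficients are still positive, so it lies in $P$. At any such point, the slack of an inequality is its slack at $v$ plus a positive combination of fixed non-negative numbers. Whether this is zero does not depend on the coefficients. It is non-zero at $w$, so the inequality stays strict.
\end{proof}

\begin{theorem}[Small solutions]\label{t:small}
Let $\Psi \in \LSI$ be a normal formula of length $\ell$ with a solution of width $D$. Then $\Psi$ has a solution in which every set has at most $2^{2^{\poly(\ell)}}$ elements. It also has one in which every set has at most $(D+2)^{\poly(\ell)}$ elements.
\end{theorem}

\begin{proof}
Let $\sigma$ be the given solution. Let $q \leq 2^\ell$ be the product of the moduli in $\Psi$, with $q=1$ if there are none. We regard tuples of different types as different.

\emph{Gaps.} Let $\Theta$ consist of the variables $k_X$ and the linear terms without quantified variables that are arguments of atoms in $\Psi$. Add to $\Theta$ two fresh integer variables. Give them values below and above all numbers that occur in tuples of $\sigma$ or as values of the other terms of $\Theta$. Let $c_1<\dots<c_r$ be the distinct values of the terms in $\Theta$, and choose $t_j \in \Theta$ with value $c_j$. The open interval $(c_j,c_{j+1})$ is the $j$-th \emph{gap}.

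Let $w$ be the vector of values of the free numeric variables. Let $\Sigma$ consist of all relations $t=t'$ and $t<t'$ between terms of $\Theta$ that hold at $w$. Lemma \ref{l:periods} gives $p_i$, $\mu_i$ and $w_0$.

Let $F$ be the affine map with a coordinate $k_X$ for each set variable $X$ and a coordinate $t_{j+1}-t_j$ for each gap. It has $m = O(\ell)$ coordinates and integer coefficients. Let $F_0$ be its linear part.

\emph{Weights.} We give weights in $\ZZ^m$ to three kinds of objects.
\begin{itemize}
\item A tuple of $\sigma$ has weight $1$ in the coordinate of each set variable that contains it, and $0$ elsewhere.
\item An integer in a gap has weight $1$ in the coordinate of that gap, and $0$ elsewhere.
\item For each $i$ there are $\mu_i$ \emph{tokens}, each of weight $-F_0(p_i)$.
\end{itemize}
We have $|\sigma(X)| = \sigma(k_X)$, and the number of integers in a gap differs from its length by at most $1$. So the total weight is within distance $1$ of $F(w) - F_0(w-w_0) = F(w_0)$. Its norm is therefore at most $2^{\poly(\ell)}$.

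\emph{The forest.} Divide the integers of each gap into \emph{blocks} of $q$ consecutive integers, with fewer than $q$ left over. For each integer $a$ and each set variable that has a tuple with index $a$, \emph{mark} one such tuple. Thus at most $\ell$ tuples are marked per index.

Each block, together with the marked tuples whose indexes it contains, forms one root. The weight of this root is the sum of their weights. Its leaves are the unmarked tuples whose indexes lie in the block. Every other unmarked tuple, including every tuple without an index, is a root with no leaves. So is every token.

The objects outside the forest are the leftover integers and the marked tuples whose index is a leftover integer or some $c_j$. There are at most $rq(\ell+1)$ of them. Hence Lemma \ref{l:prune} applies with $W \leq 2^{\poly(\ell)}$. Delete the closed set that it provides. We say that all other objects, and all integers among the $c_j$, \emph{survive}. A node contains at most $q\ell$ tuples, so at most $2^{2^{\poly(\ell)}}$ tuples survive. By construction and closedness,
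\begin{equation}\label{eq:survive}
\text{a deleted index loses all its tuples, and a surviving index keeps its marked tuples.}
\end{equation}

\emph{New parameters.} Let $\nu_i$ be the number of deleted tokens of the $i$-th kind. Put $w' = w - \sum_i \nu_i p_i$ and $c'_j = t_j(w')$. Since $w'$ satisfies $\Sigma$, we have $c'_1<\dots<c'_r$, and each term of $\Theta$ with value $c_j$ at $w$ has value $c'_j$ at $w'$. All coordinates of $w'-w$ are multiples of $q$. So integer variables keep integer values, and $c'_j-c_j \in q\ZZ$.

The deleted set has weight zero. Hence $F(w)-F(w')$ equals the total weight of the deleted tuples and integers. In the coordinate of $X$, this says that $k_X(w')$ is the number of surviving tuples of $\sigma(X)$. In the coordinate of a gap, it says that the length drops by the number of deleted integers. Both endpoints move by integers, so $(c'_j,c'_{j+1})$ contains exactly as many integers as survive in $(c_j,c_{j+1})$.

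\emph{Closing the holes.} Put $h(c_j)=c'_j$. Let $h$ send the $a$-th surviving integer of $(c_j,c_{j+1})$ to the $a$-th integer of $(c'_j,c'_{j+1})$. The former is $\lfloor c_j \rfloor + a$ plus a multiple of $q$, and the latter is $\lfloor c'_j \rfloor + a$. So $h$ maps every surviving integer to an integer with the same residue modulo $q$. Extend $h$ by linear interpolation to a strictly increasing map from the rationals between $c_1$ and $c_r$ into $\QQ$. Apply $h$ to tuples componentwise, leaving $\sUr$ components unchanged.

Define $\sigma'$ by $w'$ on numeric variables, by $\sigma$ on $\sUr$ variables, and on set variables by
\[
\sigma'(X) = \{h(\bar a) \mid \bar a \in \sigma(X) \text{ and } \bar a \text{ survives}\}.
\]
A surviving tuple has at most one component of sort $\sInt$, and that component survives by \eqref{eq:survive}. Hence $\sigma'$ respects types. This is the step that requires single-index types.

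\emph{Verification.} The $\op{size}$ constraints hold because $h$ is injective. The $\op{un}$ constraints hold because a tuple is deleted from all sets at once. By \eqref{eq:survive}, the indexes of $\sigma'(X)$ are exactly the images of the surviving indexes of $\sigma(X)$. This also applies to sets of type $(\sInt)$, so the $\op{dom}$ constraints hold.

Finally, each instance of an RUQ under $\sigma'$ is the image of an instance under $\sigma$. Every argument of a numeric atom is a quantified variable or a term of $\Theta$, so its new value is the image under $h$ of its old value. Comparisons keep their truth values because $h$ is strictly increasing. Congruences keep theirs because their arguments are surviving integers. Atoms of $\M$ are unaffected. Thus $\sigma'$ is a solution, and the first bound follows.

For the second bound, mark \emph{all} tuples that have an index. There are at most $\ell D$ of them per index. The forest now has no leaves, and we can take $W \leq (D+1)2^{\poly(\ell)}$. Use the second bound of Lemma \ref{l:prune} and leave the rest of the proof unchanged.
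\end{proof}

\begin{theorem}[Soundness and completeness]\label{t:correct}
A formula $\Phi \in \LSI$ is satisfiable if and only if some run of $\SSI$ accepts it. It is functionally satisfiable if and only if some run in functional mode accepts it.
\end{theorem}

\begin{proof}
The matrix built in step \ref{s:expand} is satisfiable exactly when $\Psi$ has a solution with the guessed cardinalities. Numeric atoms and $\M$-atoms share no variables, so the last step tests this matrix correctly. Soundness now follows from Lemma \ref{l:normal}. Completeness follows from Lemma \ref{l:normal} and Theorem \ref{t:small}, for $c$ large enough. In functional mode we use the second bound of that theorem, with $D$ polynomial in $|\Phi|$.
\end{proof}

\subsection{Termination and complexity}

\begin{lemma}\label{l:upper}
If the constraint problem of $\M$ is decidable, then so are satisfiability and functional satisfiability for $\LSI$. If it is in NP, they are in \TNEXP{} and \NEXP, respectively.
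\end{lemma}

\begin{proof}
The solver has finitely many runs. An RUQ of $\Psi$ has at most $N^{|\Psi|}$ instances, so step \ref{s:expand} produces a matrix of length $N^{\poly(|\Phi|)}$. Congruences and their negations can be removed with fresh integer variables. The numeric literals then form an existential problem of mixed integer and rational linear arithmetic, which is in NP. Both claims follow from Theorem \ref{t:correct}.
\end{proof}

We now prove matching lower bounds. In the rest of this subsection, the formulas we construct use the syntax of $\LQA$, with all sets of type $(\sInt,\sRat)$.

We use array reads inside RUQ as abbreviations. A read $A(s)$ stands for a new variable $y$, under an extra quantifier $(x,y) \in A$ and the premise $x=s$. This is faithful whenever $s$ is an index of $A$, as will always be the case below.

The construction repeats one step. A predecessor array of length $n$ lets us force values between $0$ and $n$ to be integers. Counting such values defines the number $n^2$, and from it we build a predecessor array of length $n^2$.

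\begin{lemma}\label{l:grid}
Given $k$, one can build in time polynomial in $k$ a satisfiable conjunction $\Gamma_k$, with RUQ nested to a depth independent of $k$, all of whose solutions have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $j \leq k+1$, $n_j = 2^{2^j}$ and $P_j = \{(a,a-1) \mid a \in [1,n_j]\}$.
\item For $j \leq k$, $H_j$ and $L_j$ are arrays of length $n_j^2$, and $a \mapsto (H_j(a),L_j(a))$ enumerates $[1,n_j]^2$ in lexicographic order.
\end{enumerate}
In time polynomial in $2^k$ one can build such a conjunction in which all sets are arrays.
\end{lemma}

\begin{proof}
Start with $n_0=2$ and $P_0=\{(1,0),(2,1)\}$. Suppose that $n_i$ and $P_i$ have been defined for all $i \leq j$. The formula
\[
\op{box}_i(R,z) \defs \bigl(\forall (x,y) \in R, (u,v) \in P_i : 1 \leq x \leq z \land 0 \leq y \leq n_i \land (y \leq v \lor u \leq y)\bigr)
\]
says that $R$ is included in the product of the \emph{integer} intervals $[1,z]$ and $[0,n_i]$.

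\emph{Squaring.} With fresh $e$, $z_i$ and $R_i$, conjoin
\begin{equation}\label{eq:square}
\begin{split}
& \bigwedge_{i \leq j} \bigl(0 \leq z_i \land \op{size}(R_i,e) \land \op{box}_i(R_i,z_i)\bigr) \\
& \quad{}\land z_j < n_j \land 2^{j+1} + \sum_{i \leq j} 2^i z_i \leq e \land n_{j+1} = e+1.
\end{split}
\end{equation}
For $z_i \geq 0$, a suitable $R_i$ exists exactly when $0 \leq e \leq (n_i+1)z_i$. Taking $i=j$ gives $e \leq n_j^2-1$. For the reverse inequality we use the classical telescoping sum over the Fermat numbers,
\[
\sum_{i \leq j} \frac{2^i}{n_i+1}
= \sum_{i \leq j} \left( \frac{2^i}{n_i-1} - \frac{2^{i+1}}{n_i^2-1} \right)
= 1 - \frac{2^{j+1}}{n_j^2-1}.
\]
Since $z_i \geq e/(n_i+1)$, formula \eqref{eq:square} implies $e \geq 2^{j+1} + e - 2^{j+1}e/(n_j^2-1)$. That is, $e \geq n_j^2-1$. Hence $n_{j+1}=n_j^2$. Conversely, $e = n_j^2-1 = \prod_{i \leq j}(n_i+1)$ and $z_i = e/(n_i+1)$ are integers that satisfy all these inequalities.

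\emph{Coordinates.} Require $H_j$ and $L_j$ to be arrays of length $n_{j+1}$, with positive values, that satisfy $\op{box}_j(\cdot,n_{j+1})$. Require $(H_j(a),L_j(a))$ to precede $(H_j(b),L_j(b))$ strictly in lexicographic order whenever $a<b$. There are $n_j^2$ indexes and $n_j^2$ available pairs, so these requirements are equivalent to (b).

\emph{Predecessor.} For indexes $a,b$ of $H_j$, define
\begin{align*}
\op{right}_j(a,b) &\defs H_j(a)=H_j(b) \land L_j(a)=P_j(L_j(b)), \\
\op{wrap}_j(a,b) &\defs H_j(a)=P_j(H_j(b)) \land L_j(a)=n_j \land L_j(b)=1.
\end{align*}
By (b), one of these holds exactly when $b=a+1$. Require $\op{arr}(P_{j+1},n_{j+1})$ and $(1,0) \in P_{j+1}$, and require $P_{j+1}(b)=a$ whenever one of them holds. These requirements say exactly that $P_{j+1}$ is as in (a).

Each stage adds $O(j+1)$ constraints, with coefficients of $O(j+1)$ bits and a bounded number of quantifiers. This proves the first claim. For the second, replace \eqref{eq:square} by the equation $n_{j+1} = 2^{2^{j+1}}$, with the constant written in binary. This removes the $R_i$, which were the only sets other than arrays.
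\end{proof}

We can now prove the main theorem.

\begin{theorem}[Classification]\label{t:main}
Suppose that the constraint problem of $\M$ is decidable.
\begin{enumerate}
\item Satisfiability for $\LSI$ is decidable. For each type $\tau$ that is not single-index, satisfiability is undecidable for the $\LTS$ formulas all of whose sets have type $\tau$.
\item If the constraint problem of $\M$ is in NP, then satisfiability for $\LSI$ is \TNEXP-complete and functional satisfiability is \NEXP-complete. Both lower bounds hold for conjunctions in the syntax of $\LQA$, with sets of type $(\sInt,\sRat)$ and RUQ nested to a fixed depth.
\end{enumerate}
\end{theorem}

\begin{proof}
Decidability and the upper bounds are Lemma \ref{l:upper}. Suppose that $\tau$ has two integer columns. Use RUQ to make each of its other columns equal to a free variable, the same one in all sets. The proof of Theorem \ref{t:undec} then applies to the two chosen columns.

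For the lower bounds we use the standard encoding of computations by tilings, in which rows are configurations (see \cite[Section 6.1]{BGG}). Fix a nondeterministic one-tape machine with running time $f$. From an input $u$ one computes in polynomial time a finite set of tiles, horizontal and vertical compatibility relations, and a word of $O(|u|)$ tiles. These have the following property for every $n$ above a constant multiple of $f(|u|)+|u|$: the machine accepts $u$ if and only if the $n \times n$ square has a tiling whose first row begins with that word.

Choose the least $k$ for which $n_k = 2^{2^k}$ is large enough, and number the tiles. Conjoin to $\Gamma_k$ an array $A$ of length $n_{k+1}$ whose values are tile numbers and whose first entries spell the given word. Require $A(a)$ and $A(b)$ to be horizontally compatible whenever $\op{right}_k(a,b)$ holds. Require them to be vertically compatible whenever $L_k(a)=L_k(b)$ and $H_k(a)=P_k(H_k(b))$. By Lemma \ref{l:grid}, the result is satisfiable exactly when the tiling exists.

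If $f$ is doubly exponential in a polynomial, then $k$ is polynomial in $|u|$. This proves \TNEXP-hardness. If $f$ is singly exponential, then $2^k$ is polynomial in $|u|$, and we use the version of $\Gamma_k$ in which all sets are arrays. This proves \NEXP-hardness of functional satisfiability.
\end{proof}

\section{APPLICATIONS TO INTEGER ARRAYS}\label{applications}

We return to arrays of integers, as used in \cite{CR}. An \emph{integer formula} is an $\LTS$ formula that uses only the sort $\sInt$ and the types $(\sInt)$ and $(\sInt,\sInt)$.

\begin{definition}
An integer formula is \emph{separated} if its element variables, free and quantified, can be divided into index variables and value variables so that:
\begin{enumerate}[label=(\alph*)]
\item no atom contains variables of both kinds;
\item second components of pairs, including quantified pairs, contain only value variables;
\item first components, members of sets of integers, interval limits and cardinalities contain only index variables.
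\end{enumerate}
It is \emph{order-free} if each quantified variable that stands for a second component occurs only in equations and disequations.
\end{definition}

\begin{corollary}\label{c:int}
For separated integer formulas, and for order-free integer formulas, satisfiability is in \TNEXP{} and functional satisfiability is in \NEXP. For separated formulas this remains true if quantified value variables may occur in arbitrary linear terms.
\end{corollary}

\begin{proof}
For a separated formula, let $\M$ be a second copy of linear integer arithmetic with congruences. Its constraint problem is in NP. Give the value variables sort $\sUr$. The result belongs to $\LSI$ and has the same solutions.

For an order-free formula, give the sets of pairs type $(\sInt,\sRat)$ and the quantified second components sort $\sRat$. Keep all free element variables of sort $\sInt$. The result belongs to $\LSI$, and every solution of the original formula solves it.

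Conversely, take a solution of the new formula. Its evaluation involves finitely many numbers, namely those in the values of set terms and the values of linear terms without quantified variables. Replace the non-integers among them by distinct integers outside this finite collection. Only second components change, and all equalities and disequalities are preserved. So every constraint keeps its truth value, and the width is unchanged. In both cases Lemma \ref{l:upper} applies.
\end{proof}

Formula \eqref{eq:rank} is separated. So are the encodings in Table 2 of \cite{CR}, and the verification conditions and test specifications for binary search printed in Section 7 of that paper. Separated formulas may also say, for example, that the values of an array have pairwise different sums, which needs arithmetic on quantified values.

Order-free formulas may link indexes and values. An example is the initialization $(\forall (x,y) \in A: y=x)$, and their free variables may be related by any linear constraints. The formula $\op{shift}$ belongs to neither class.

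\section{DISCUSSION AND RELATED WORK}\label{relwork}

The encoding of arrays and the basic constraints are due to Cristi\'a and Rossi \cite{CR}. The array property fragment \cite{BMS}, and the related fragment of Horbach, Voigt and Weidenbach \cite{HVW}, compare quantified indexes only by non-strict guards and have no cardinalities. Bradley, Manna and Sipma also used Hilbert's tenth problem to prove that several extensions of their fragment are undecidable. Theorem \ref{t:undec} follows that line, but needs no extension of $\LQA$. Over integer elements, their fragment lets unquantified terms link indexes with ordered values, so it is not contained in either class of Corollary \ref{c:int}. The logic of Habermehl, Iosif and Vojnar \cite{HIV} has periodicity constraints and relates consecutive entries. $\LSI$ has the former but cannot be given index offsets, by Corollary \ref{c:ext}.

The closest positive result is the logic CSL of Bouajjani, Dr\u{a}goi, Enea and Sighireanu \cite{BDES}. It combines quantification over positions, linear constraints on lengths and indexes, and a separate data logic. The idea of shrinking a structure while universal data constraints stay true appears there and in the logic \textsc{Strand} \cite{MPQ}, and we have taken it from that work. Our setting adds cardinalities of arbitrary subsets, comparisons between rational values and indexes, and relations with unboundedly many tuples per index. The last feature is the reason for Lemma \ref{l:prune}, and Theorem \ref{t:main} shows that it raises the complexity by one exponential.

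Counting in arrays has been studied by Alberti, Ghilardi and Pagani \cite{AGP} and by Raya and Kun\v{c}ak \cite{RK}. Their counted conditions read arrays at one quantified position, whereas sortedness and injectivity compare two. Wies, Piskac and Kun\v{c}ak \cite{WPK} combine the Bernays--Sch\"onfinkel--Ramsey class with cardinalities of shared sets of uninterpreted elements, without integer intervals. Mohamed et al. \cite{MFR} decide a fragment with bounded quantifiers over finite relations and a decidable element theory. That fragment has Cartesian products but no cardinalities.

Without leaves, Lemma \ref{l:prune} is a form of the known bounds on minimal solutions of linear Diophantine systems \cite{Pot}. The inequalities $e \leq (n_i+1)z_i$ behind \eqref{eq:square} are prequadratic in the sense of Givan, McAllester, Witty and Kozen \cite{GMWK}. Their algorithm fixes bounded variables one at a time, and the iteration in Lemma \ref{l:helly} is similar in spirit. In our case there is no bound on the number of inequalities, and Helly's theorem is what limits the number of rounds.

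\section{FINAL REMARKS}\label{concl}

$\LQA$ has no decision procedure. For flat, typed sets with the constraints of Definition \ref{d:formulas} and a decidable element theory, the number of integer columns settles the question: one is decidable and two are not. When the element theory is in NP, we have also determined the exact complexity, both for relations and for functions.

The solver $\SSI$ is designed to establish these bounds and has not been implemented. We have not treated sets of sets, and for the two classes of Section \ref{applications} we have proved only upper bounds. A natural next step is to look for a decidable class of integer formulas that contains both of them together with the array property fragment.

\end{document}
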